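# The Price of Acceleration for Hyper-Ribbons: Sharp Limits from Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao et al. recently proved that gradient descent on a linear model with condition number $\kappa$ traces a "hyper-ribbon" whose principal components decay geometrically, at a rate of order $1/\ln\kappa$. We determine how far this result can be improved, and how far it extends, over all first-order optimizers with time-independent coefficients. Among optimizers that converge on a time scale $\tau\ge(1+\delta)\sqrt\kappa$, for any fixed $\delta>0$, the best decay rate is asymptotically
$$\pi^2\Big(\frac1{\ln\sqrt\kappa}-\frac1{\ln\tau}\Big).$$
We also show that every accelerated optimizer in this class needs order $\ln^2\kappa$ principal components to explain 95% of the variance of its trajectory in the worst case. With a fixed number $m$ of momentum buffers it needs order $\kappa^{1/(4m)}$ components. Both orders are attained, and Nesterov's method attains the one for $m=1$.

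## I. Introduction

Deep networks trained in many different ways move through nearly the same low-dimensional region of prediction space [2]. To explain this, Mao, Griniasty, Sun, Transtrum, Sethna and Chaudhari [1] analyzed linear regression and bounded the eigenvalues in a principal component analysis (PCA) of its training trajectories. They suspected that their decay rate was loose by a factor of two. They also argued, from an extension to stochastic gradients, that low dimensionality persists across optimization algorithms.

In this paper we ask how thin the hyper-ribbon can be if we are free to choose the optimizer. The answer depends on how fast the optimizer converges and how much it remembers. Table I summarizes the results.

| Optimizer | Buffers | Time scale $\tau$ | Decay rate $\gamma$ | Dimension $D$ |
|---|---|---|---|---|
| Gradient descent | 0 | $2\kappa-1$ | $\sim\pi^2/\ln\kappa$ | $O(\ln\kappa)$ |
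| Polyak's heavy ball | 1 | $\sqrt\kappa$ | $\sim4\kappa^{-1/2}$ | $\Theta(\kappa^{1/2})$ |
| Nesterov's method | 1 | $2\sqrt\kappa-1$ | $\sim2\sqrt2\,\kappa^{-1/4}$ | $\Theta(\kappa^{1/4})$ |
| Best possible | fixed $m\ge1$ | $4\sqrt\kappa$ | $\Theta(\kappa^{-1/(4m)})$ | $\Theta(\kappa^{1/(4m)})$ |
| Best possible | unlimited | $4\sqrt\kappa$ | $\sim4\pi^2\ln4/\ln^2\kappa$ | $\Theta(\ln^2\kappa)$ |

*Table I. Worst-case geometry of a training trajectory as $\kappa\to\infty$. The quantities are defined in Section II.*

**Decay bounds.** The argument in [1] uses the rapid decay of solutions of Lyapunov equations, in the form proved by Beckermann and Townsend [3] with rational functions. A finite training time doubles the rank of the right-hand side and so halves the guaranteed rate. Numerical experiments do not show this loss [1, 4]. Our upper bounds on eigenvalues adapt the method of [3].

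**Stationary optimizers.** The description of iterative methods by conformal maps is classical [5]. Its connection to Nevanlinna–Pick interpolation shows that the heavy ball is the fastest time-invariant method on quadratics [6, 7]. Lemma 1 below restates this known parametrization. Yarotsky [8] accelerates stochastic gradient descent using fractional powers and their rational approximations, and our extremal optimizers are of the same kind. Trade-offs between speed and noise amplification are also known [9]. We are not aware of an earlier lower bound that relates the speed of an optimizer to the PCA spectrum of its trajectory.

**Composition operators.** Our lower bounds identify one particular trajectory with a weighted composition operator on the Hardy space. Lechner, Li, Queffélec and Rodríguez-Piazza [10] expressed the asymptotic singular values of such operators through a capacity. We use their theorem, and a norm estimate of the type studied by Jury [11].

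### A. Contributions

Three quantities govern the results: the condition number $\kappa$, the time scale $\tau$, and the number of buffers $m$.

- **Decay rate.** Theorem 1 gives the optimal trade-off between $\gamma$ and $\tau$, with its leading constant. The exponent in [1, Lemma 1] can be doubled. Asymptotically, no stationary optimizer as fast as gradient descent does better, and none of any speed gains more than a factor of four.
- **Dimension.** Theorem 2 shows that acceleration also affects the head of the spectrum. It forces order $\ln^2\kappa$ dimensions on a single problem that is hard for all stationary optimizers.
- **Memory.** Theorem 3 gives the exact polynomial cost of acceleration for each fixed number of buffers.

All proofs are in the Appendix.

## II. Training manifold for stationary optimizers

### A. Data, optimizers, and time scales

Let $C(w)=\|Xw-y\|^2/(2n)$ be the loss, $r=Xw-y\in\mathbb R^n$ the residual, and $K=XX^\top/n$. We make the following assumptions.

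(i) **Data.** The spectrum of $K$ lies in $E=[1/\kappa,1]$, with $\kappa\ge64$. We write
$$\varepsilon=\kappa^{-1/2},\qquad b=\frac{1-\varepsilon}{1+\varepsilon}.$$

(ii) **Optimizer.** A *stationary optimizer* is a real sequence $(a_j)$, which may depend on $\kappa$. It acts by
$$w_{t+1}=w_t-\sum_{j=0}^t a_j\nabla C(w_{t-j}).\tag{1}$$
Then $r_t=p_t(K)r_0$ for polynomials $p_t$ of degree at most $t$.

(iii) **Memory.** The optimizer has *$m$ buffers* if $A(z)=\sum_ja_jz^j$ is a ratio of polynomials of degree at most $m$. Equivalently, it can be run with $m$ auxiliary vectors that start at zero and are updated linearly with constant scalar coefficients. The three named optimizers in Table I have, respectively,
$$A=1,\qquad A=\frac{(1+b)^2}{1-b^2z},\qquad A=1+\frac b{1-bz}.$$

(iv) **Speed.** The optimizer has *time scale* $\tau>1$ if
$$\limsup_{t\to\infty}\ \max_{\lambda\in E}|p_t(\lambda)|^{1/t}\le\rho:=\frac{\tau-1}{\tau+1}.$$
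We call it *accelerated* when $\tau=O(\sqrt\kappa)$.

### B. Principal component analysis of a trajectory

Define
$$G(T)=\sum_{t<T}r_tr_t^\top,\qquad P(T)=\frac{G(T)}T-\bar r\bar r^\top,\qquad \bar r=\frac1T\sum_{t<T}r_t,$$
with eigenvalues $\lambda^G_j$ and $\lambda^P_j$ in decreasing order. For gradient descent started at zero, $G(T)$ is the target contribution $TP_1^y(T)$ of [1], and $P(T)$ is the PCA matrix.

The **decay rate** $\gamma$ of an optimizer is the supremum of the numbers $g\ge0$ for which some constant $C_g$ satisfies
$$\lambda^G_{k+1}\le C_g\,e^{-gk}\lambda_1^G\qquad\text{for all }k,T,n,K,r_0.\tag{2}$$
The constant may depend on the optimizer and on $\kappa$. In this notation, [1, Lemma 1] gives $\gamma\ge\pi^2/(2\ln(8\kappa-4))$ for gradient descent.

The **dimension** $D$ is the number of eigenvalues needed to capture 95% of $\operatorname{tr}P(T)$, maximized over $T,n,K,r_0$. This is the threshold used in the phase diagrams of [1]. Every nonconstant trajectory satisfies
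$$D\ge\max\{1,\ 0.95\operatorname{tr}P/\lambda_1^P\}.\tag{3}$$

Normalize $\|r_0\|=1$, and let $\nu$ be the spectral measure of $K$ at $r_0$. Then $\langle r_t,r_{t'}\rangle=\int p_tp_{t'}\,d\nu$, and these inner products determine the nonzero eigenvalues of $G$ and $P$. We may therefore use any probability measure $\nu$ on $E$: Gauss quadrature realizes the first $T$ points of its trajectory with at most $T$ samples.

Two measures matter here.

- **The uniform measure on $E$** arises from the sloppy data of [1]. Take $\lambda_i^K=e^{-(i-1)c}$ with $c=\ln\kappa/(n-1)$, isotropic Gaussian true weights, and $w_0=0$. The mass at $\lambda_i^K$ is proportional to $\lambda_i^K$ times an independent squared Gaussian. The eigenvalue spacing is also proportional to $\lambda_i^K$, so $\nu$ tends to the uniform measure as $n\to\infty$.
- **The Marchenko–Pastur law** $\nu_*$ has density proportional to $\sqrt{(1-\lambda)(\lambda-1/\kappa)}/\lambda$. After rescaling, it is the limit for white Gaussian inputs with independent random targets.

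### C. The geometry of the hyper-ribbon

**The symbol of an optimizer.** Each optimizer can be encoded by one analytic function.

**Lemma 1.** *An optimizer has time scale $\tau$ if and only if*
$$A(z)=\frac{1-z}{z}\,\frac{1-\Psi(z)^2}{\Psi(z)^2-\varepsilon^2}\tag{4}$$
*for a function $\Psi$ that is holomorphic in $|z|<1/\rho$, real on the real axis, and satisfies*
$$\operatorname{Re}\Psi>0,\qquad\Psi(0)=1,\qquad\Psi(1)=\varepsilon.$$
*It has $m$ buffers if and only if $\Psi^2$ is rational of degree at most $m+1$.*

We call $\Psi$ the *symbol*. In the variable
$$s=\frac{1-\rho z}{1+\rho z},$$
it maps the right half-plane into itself, sending $s=1$ to $1$ and $s=1/\tau$ to $\varepsilon$. The Schwarz–Pick lemma gives
$$\Big|\frac{d\ln\Psi}{d\ln s}\Big|\le1\qquad(s>0).\tag{5}$$
This implies the familiar speed limit $\tau\ge\sqrt\kappa$.

**From the symbol to the spectrum.** Let $\mathbb D$ be the open unit disk, and put
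$$h=\frac{1-\Psi}{1+\Psi},\qquad F=h(\overline{\mathbb D})\subset\mathbb D,\qquad \mathcal L=\oint_{|z|=1}\frac{|d\Psi|}{\operatorname{Re}\Psi}.$$
Thus $h(0)=0$, $h(1)=b$, and $\mathcal L$ is the hyperbolic length of the curve $h(e^{i\omega})$. Let $M(F)$ be the conformal modulus of the ring between the unit circle and the outer boundary of $F$. The annulus $e^{-M}<|\zeta|<1$ has modulus $M$.

**Lemma 2.** *Let $k=\lceil3\mathcal L\rceil$. For all data and all $T$ and $j$, we have $\lambda^G_{j+k}\le\lambda_j^G/20$. Consequently $1/\gamma\le k$ and $D\le k+1$.*

**Lemma 3.** *The decay rate is exactly $\gamma=2M(F)$. For both $\nu_*$ and the uniform measure, the eigenvalues at $T=\infty$ satisfy $(\lambda_k^G)^{1/k}\to e^{-\gamma}$.*

The worst-case rate is therefore attained in the large-$n$ limit of the data model of [1].

**Speed against decay.** A fast optimizer has a symbol that nearly saturates (5). This pushes $F$ toward the unit circle and leaves only a thin ring around it.

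**Theorem 1.** *(a) Every stationary optimizer with time scale $\tau$ satisfies*
$$\gamma\le\pi^2\Big(\frac1{\ln\sqrt\kappa}-\frac1{\ln(4\tau)}\Big).$$
*(b) Let $\gamma^*(\kappa,\tau)$ be the supremum of $\gamma$ over these optimizers, and fix $\delta>0$. As $\kappa\to\infty$, uniformly in $\tau\ge(1+\delta)\sqrt\kappa$,*
$$\gamma^*(\kappa,\tau)=(1+o(1))\,\pi^2\Big(\frac1{\ln\sqrt\kappa}-\frac1{\ln\tau}\Big).$$

Gradient descent lies on this frontier, with $\gamma\sim\pi^2/\ln\kappa$. For $\tau=\kappa^\sigma$ with fixed $\sigma>1/2$, the best rate is asymptotically $(2-1/\sigma)\pi^2/\ln\kappa$. Under full acceleration it falls to order $1/\ln^2\kappa$.

**Explained variance.** The rate $\gamma$ describes the tail of the spectrum, while explained variance depends on the head. To control the head, define
$$J=\frac1{2\pi}\int_0^{2\pi}\frac{|\Psi(z)-\varepsilon|^2}{|1-z|^2\operatorname{Re}\Psi(z)}\,d\omega,\qquad z=e^{i\omega}.$$

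**Lemma 4.** *For the measure $\nu_*$ and every $T\ge\tau\ln\tau$,*
$$\frac{\operatorname{tr}P(T)}{\lambda_1^P}\ge\frac{\sqrt\kappa}{\tau}\,J-2.$$

**Theorem 2.** *(a) For the measure $\nu_*$ and every $T\ge\tau\ln\tau$, every stationary optimizer with time scale $\tau$ satisfies*
$$\frac{\operatorname{tr}P(T)}{\lambda_1^P}\ge\frac{\sqrt\kappa}{\tau}\cdot\frac{\ln^2(\kappa/64)}{4\pi^2}-2.$$
*In particular, every accelerated stationary optimizer has $D=\Omega(\ln^2\kappa)$.*

*(b) There is an optimizer with time scale $4\sqrt\kappa$ and $\lceil\ln\kappa\rceil$ buffers for which $D=O(\ln^2\kappa)$.*

## III. Variants of the optimizer

**Finite memory.** Optimizers used in practice keep few buffers. For them the cost of acceleration is polynomial.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ such that the following hold for every $m\ge1$.*

*(a) Every optimizer with $m$ buffers and time scale $\tau$ satisfies*
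$$\frac1\gamma\ge\frac{c_0}m\Big(\frac\kappa\tau\Big)^{1/(2m)},\qquad D\ge\frac{c_0}m\,\frac{\sqrt\kappa}\tau\Big(\frac\kappa\tau\Big)^{1/(2m)}.$$

*(b) If $4\sqrt\kappa\le\tau\le\kappa$, some optimizer with $m$ buffers and time scale $\tau$ satisfies*
$$\max\Big\{\frac1\gamma,\,D\Big\}\le C_0\Big(\ln\kappa+m^2\Big(\frac\kappa\tau\Big)^{1/(2m)}\Big).$$

Together with Theorem 1(a), this gives a phase diagram for fixed $m$. In the range of part (b), the least value of $1/\gamma$ has order
$$\ln\kappa+(\kappa/\tau)^{1/(2m)}.$$
The decay rate of gradient descent can thus be kept, up to a constant, exactly when the speed-up $\kappa/\tau$ is $O(\ln^{2m}\kappa)$.

At $\tau=4\sqrt\kappa$, the least dimension has order $\kappa^{1/(4m)}$. A polylogarithmic dimension at this speed requires $m=\Omega(\ln\kappa/\ln\ln\kappa)$.

**Kernel machines and noise.** The proofs use only the recursion for the residuals, so they also apply to kernel machines. With random initialization or additive zero-mean gradient noise, the mean residual obeys the same recursion. Since $\mathbb E[r_tr_t^\top]\succeq\mathbb E[r_t]\,\mathbb E[r_t]^\top$, each eigenvalue of $\mathbb E\,G(T)$ is at least the corresponding eigenvalue for the mean trajectory.

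**Schedules.** Stationarity cannot be removed from Theorem 2(a). The scheduled momentum method that Pedregosa and Scieur [12] designed for the Marchenko–Pastur law shows this.

**Lemma 5.** *There is a momentum method with time-dependent coefficients and time scale $\sqrt\kappa$ for which the measure $\nu_*$ gives $\operatorname{tr}P(T)/\lambda_1^P=O(\ln\kappa)$ for all $T\ge2$.*

## IV. Discussion

**The optimizer as a source of sloppiness.** The analysis in [1] identifies the data spectrum, the initialization and the training time as the factors that shape the hyper-ribbon. The speed and memory of the optimizer are two more. On the same sloppy data, the number of components over which the spectrum asymptotically falls by a factor of $e$ has order $\ln\kappa$ for gradient descent, $\kappa^{1/4}$ for Nesterov's method, and $\kappa^{1/2}$ for the heavy ball. No choice of constant coefficients removes the polynomial growth while keeping both acceleration and bounded memory.

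**Scope.** The results concern quadratic losses and the points at which gradients are evaluated. The lower bounds on $D$ use $\nu_*$, and we do not claim them for the isotropic true weights of [1]. Their constants are small, so they describe growth with $\kappa$ and do not conflict with the measurements in [2]. The optimal trade-off for scheduled or adaptive optimizers remains open.

## Appendix: Proofs

Let $\mathcal H^2$ be the Hardy space of $\mathbb D$, with orthonormal basis $(z^t)_{t\ge0}$. We use the following published facts. In them, $F\subset\mathbb D$ is compact, connected, and not a single point.

**(F1) Dirichlet principle [13, 14].** The number $2\pi/M(F)$ is the infimum of $\int|\nabla v|^2$ over locally Lipschitz functions $v$ on $\mathbb D$ that equal $1$ on $F$ and tend to $0$ at the unit circle. This energy is conformally invariant.

**(F2) Grötzsch's inequalities [13].** If a ring domain contains two disjoint ring domains that each separate its boundary components, their moduli sum to at most its modulus. If $F$ contains $0$ and $x\in(0,1)$, then $M(F)\le\mu(x):=M([0,x])$. The function $\mu$ is decreasing, and
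$$\mu(x)\,\mu\Big(\frac{1-x}{1+x}\Big)=\frac{\pi^2}2,\qquad \ln\frac{(1+\sqrt{1-x^2})^2}{x}\le\mu(x)\le\ln\frac4x.$$

**(F3) Hyperbolic Chebyshev constant [14].** There are Blaschke products $B_k$ of degree $k$ with $(\max_F|B_k|)^{1/k}\to e^{-M(F)}$.

**(F4) Singular values [10, Theorem 2.8].** Let $u\not\equiv0$ and a nonconstant $h$ be holomorphic near $\overline{\mathbb D}$, with $F=h(\overline{\mathbb D})\subset\mathbb D$. The singular values of $f\mapsto u\cdot(f\circ h)$ on $\mathcal H^2$ satisfy $\sigma_k^{1/k}\to e^{-M(F)}$. (The Green capacity in [10] equals $1/M(F)$.)

**(F5) Fejér–Riesz inequality [15].** If $f$ is holomorphic near $\overline{\mathbb D}$, then $\int_{-1}^1|f(x)|\,dx\le\frac12\int_0^{2\pi}|f(e^{i\omega})|\,d\omega$.

**Proof of Lemma 1.** By (1), as formal power series,
$$\hat p(\lambda,z):=\sum_tp_t(\lambda)z^t=\frac1{Q_\lambda(z)},\qquad Q_\lambda=1-z+\lambda zA.$$
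Suppose the time scale is $\tau$. Then $\hat p(\lambda,\cdot)$ is holomorphic in $|z|<1/\rho$ for each $\lambda\in E$. Hence $A$ is meromorphic there and no $Q_\lambda$ vanishes.

Put $\Phi=Q_{\varepsilon^2}/Q_1$. At a pole of $A$ we have $\Phi=\varepsilon^2$. At any other point, the segment from $Q_{\varepsilon^2}$ to $Q_1$ consists of the values $Q_\lambda$ and so avoids $0$. Thus $\Phi$ is holomorphic and omits $(-\infty,0]$. Also $\Phi(0)=1$ and $\Phi(1)=\varepsilon^2$. Take $\Psi=\sqrt\Phi$. Solving for $A$ gives (4).

Conversely, given $\Psi$, formula (4) defines a real power series $A$, and
$$\hat p(\lambda,z)=\frac{\Psi^2-\varepsilon^2}{1-z}\cdot\frac1{(1-\lambda)\Psi^2+\lambda-\varepsilon^2}.\tag{6}$$
The first factor is holomorphic because $\Psi(1)=\varepsilon$. The last denominator does not vanish because $\Psi^2\notin(-\infty,0]$. Cauchy's estimates, uniform in $\lambda\in E$, give time scale $\tau$.

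If $A$ has degree at most $m$, then $\Phi$ has degree at most $m+1$. Conversely, if $\Phi=U/V$ has degree at most $m+1$, then $A$ is the ratio of the polynomials $(V-U)/z$ and $(U-\varepsilon^2V)/(1-z)$, each of degree at most $m$. ∎

**The trajectory as a composition operator.** Parametrize $E$ by
$$\lambda=\frac{1+\varepsilon^2}2-\frac{1-\varepsilon^2}2\cos\phi=\frac{|1-be^{i\phi}|^2}{(1+b)^2},\qquad0\le\phi\le\pi.$$
Substituting $\Psi=(1-h)/(1+h)$ in (6) gives
$$\hat p=u\,\frac{1-bh}{1-2h\cos\phi+h^2}=u\sum_{k\ge0}e_k(\lambda)h^k,\tag{7}$$
where
$$u=\frac{1-h/b}{1-z},\qquad e_k=\frac{\sin(k+1)\phi-b\sin k\phi}{\sin\phi}.$$
In this parametrization, $d\nu_*=\frac2\pi\sin^2\phi\,|1-be^{i\phi}|^{-2}d\phi$. Since $e_k\sin\phi=\operatorname{Im}[e^{i(k+1)\phi}(1-be^{-i\phi})]$,
$$\int e_je_k\,d\nu_*=\frac1\pi\int_0^\pi\operatorname{Re}\Big[e^{i(j-k)\phi}-e^{i(j+k+2)\phi}\frac{1-be^{-i\phi}}{1-be^{i\phi}}\Big]d\phi=\delta_{jk}.$$
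The second term contributes nothing, because it has real Fourier coefficients and only positive frequencies.

Let $Wf=u\cdot(f\circ h)$ on $\mathcal H^2$, with matrix $(W_{tk})$. By (7), $p_t=\sum_kW_{tk}e_k$. Therefore
$$\big(\langle r_t,r_{t'}\rangle\big)_{t,t'\ge0}=WW^\top\qquad\text{when }\nu=\nu_*.\tag{8}$$

**Proof of Lemma 2.** We first show that if a Blaschke product $B$ of degree $k$ satisfies $|B|\le\eta<1$ on $F$, then for all data and all $T$ and $j$,
$$\lambda^G_{j+k}\le\Big(\frac{2\eta}{1-\eta^2}\Big)^2\lambda_j^G.\tag{9}$$

Define a rational function $\mathcal R$ of degree at most $k$ by
$$\mathcal R\Big(\frac{\zeta+1/\zeta}2\Big)=B(\zeta)+B(1/\zeta).$$
Put $x=\cos\phi$ and $Y=(h+1/h)/2$. Then $|\mathcal R(x)|\le2$. The set $F$ is symmetric under conjugation, and $|B(1/\zeta)|=1/|B(\bar\zeta)|$. So $|\mathcal R(Y)|\ge1/\eta-\eta$ on $\overline{\mathbb D}$. Thus $1/\mathcal R(Y)$ is holomorphic there and bounded by $\eta/(1-\eta^2)$.

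Let $\mathcal T:L^2(\nu)\to\mathcal H^2$ be the operator with kernel $\hat p$, and let $\mathcal E_T$ be truncation to the first $T$ Taylor coefficients. The numbers $\lambda_j^G$ are the squared singular values of $\mathcal E_T\mathcal T$. Let $\mathcal M_1$ be multiplication by $1/\mathcal R(Y)$ on $\mathcal H^2$, and let $\mathcal M_2$ be multiplication by $\mathcal R(x)$ on $L^2(\nu)$.

By (7), $\hat p$ is a function of $z$ divided by $Y-x$. So the kernel of $\mathcal T-\mathcal M_1\mathcal T\mathcal M_2$ is a function of $z$ times
$$\frac{\mathcal R(Y)-\mathcal R(x)}{Y-x}.$$
As a function of $x$, this is a polynomial of degree below $k$ divided by the denominator of $\mathcal R$. The operator therefore has rank at most $k$.

Multiplication by a holomorphic function is lower triangular, so $\mathcal E_T\mathcal M_1=\mathcal E_T\mathcal M_1\mathcal E_T$. Hence $\mathcal E_T\mathcal T$ differs from $(\mathcal E_T\mathcal M_1)(\mathcal E_T\mathcal T)\mathcal M_2$ by rank at most $k$. This proves (9).

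Now take $k=\lceil3\mathcal L\rceil$, and place the zeros of $B$ at equal hyperbolic spacing along $h(e^{i\omega})$. Every point of this curve is within hyperbolic distance $1/6$ of a zero. At that point the corresponding Blaschke factor has modulus at most $\tanh(1/12)<1/12$. The maximum principle for $B\circ h$ lets us take $\eta=1/12$, and $(24/143)^2<1/20$.

Iterating gives $\gamma\ge(\ln20)/k$. Since $TP$ is $G$ minus a positive semidefinite matrix of rank at most one, interlacing gives
$$T\lambda^P_{j+k+1}\le\lambda^G_{j+k+1}\le\lambda^G_{j+1}/20\le T\lambda_j^P/20.$$
Summing over $j$ gives $D\le k+1$. ∎

**Proof of Lemma 3.** Iterating (9) gives $\gamma\ge\frac2k\ln\frac{1-\eta^2}{2\eta}$. By (F3), $\gamma\ge2M(F)$.

Any bound (2) holds for $\nu_*$ at each finite $T$, by quadrature, and hence at $T=\infty$. There, (8) and (F4) give $(\lambda_k^G)^{1/k}\to e^{-2M(F)}$. Thus $\gamma\le2M(F)$.

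The density of $\nu_*$ is bounded. So the matrix $(\langle r_t,r_{t'}\rangle)$ for the uniform measure dominates a positive multiple of $WW^\top$. This bounds its eigenvalues from below, and (2) gives the matching upper bound. ∎

**Proof of Theorem 1.** We first show that if $z_1\in(0,1)$ and $h(z_1)>0$, then
$$M(F)+\mu(z_1)\le\mu(h(z_1)).\tag{10}$$
Let $\hat F$ be $F$ with its holes filled. Let $\Omega$ be the component of the interior of $\hat F$ that contains $h(\mathbb D)$. It is simply connected. Choose a Riemann map $\varphi:\Omega\to\mathbb D$ with $\varphi(0)=0$ and $x=\varphi(h(z_1))>0$. Schwarz's lemma for $\varphi\circ h$ gives $x\le z_1$.

The arc $\Gamma=\varphi^{-1}([0,x])$ joins $0$ to $h(z_1)$. The rings $\Omega\setminus\Gamma$ and $\mathbb D\setminus\hat F$ are disjoint, and each separates $\Gamma$ from the unit circle. Their moduli are $\mu(x)\ge\mu(z_1)$ and $M(F)$. By (F2), the sum is at most $M(\Gamma)\le\mu(h(z_1))$. This proves (10).

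*Upper bounds.* Fix $1<\ell<\sqrt\kappa$, and let $z_1$ correspond to $s=\ell/\tau$. By (5), $\Psi(z_1)\le\ell\varepsilon<1$. Also
$$\frac{1-z_1}{1+z_1}=\frac{s-1/\tau}{1-s/\tau}\ge\frac{\ell-1}\tau.$$
Lemma 3, inequality (10) and the identity in (F2) give
$$\gamma\le\pi^2\Big(\frac1{\mu(\ell\varepsilon)}-\frac1{\mu((\ell-1)/\tau)}\Big).$$
For $\ell=2$, the estimates in (F2) give $\mu(2\varepsilon)\ge\ln\sqrt\kappa$ and $\mu(1/\tau)\le\ln(4\tau)$. This is (a).

For $\ell=\ln\kappa$, the two denominators are $\ln\sqrt\kappa+\ln(4/\ell)+o(1)$ and $\ln\tau+\ln(4/\ell)+o(1)$. Their difference is $(1+o(1))\ln(\tau/\sqrt\kappa)$, because $\tau\ge(1+\delta)\sqrt\kappa$. Their product is $(1+o(1))\ln\sqrt\kappa\,\ln\tau$. This is the upper bound in (b).

*Construction.* For $\ell\ge1$, put
$$q=\frac{(1+\ell)s}{s+\ell},\qquad\tau_\ell=\frac{1+\ell\tau}{1+\ell},\qquad\theta=\frac{\ln\sqrt\kappa}{\ln\tau_\ell},\qquad\Psi=q^\theta,$$
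and suppose $\theta<1$. We have $\operatorname{Re}q>0$, with $q=1$ at $z=0$ and $q=1/\tau_\ell$ at $z=1$. By Lemma 1, $\Psi$ is the symbol of an optimizer with time scale $\tau$.

On $\overline{\mathbb D}$ we have $|s|\ge1/\tau$, so $1/\tau_\ell\le|q|\le1+\ell$. The coordinate $\log\Psi$ identifies the $h$-disk with the strip $|\operatorname{Im}|<\pi/2$. In this strip, $F$ lies in the rectangle
$$[-\ln\sqrt\kappa,\ \ln(1+\ell)]\times[-\theta\pi/2,\ \theta\pi/2].$$
Put $d=(1-\theta)\pi/2$. Apply (F1) with $v=(1-\mathrm{dist}/d)_+$, where $\mathrm{dist}$ is the distance to the rectangle. The energy of $v$ is $(\text{perimeter}+\pi d)/d$. Hence
$$\gamma\ge\frac{\pi^2(1-\theta)}{\ln\sqrt\kappa+\ln(1+\ell)+\pi}.\tag{11}$$
Take $\ell=\ln\kappa$. Then $\ln\tau_\ell=\ln\tau+o(1)$, so $\theta<1$ for large $\kappa$, and (11) is the lower bound in (b). ∎

**Proof of Lemma 4.** Let $f$ be a polynomial, and write $Wf=\sum_tc_tz^t$. Let $V$ be the harmonic function on $\mathbb D$ with boundary values $|(b-\zeta)f(\zeta)|^2$. By subharmonicity, $|(b-\zeta)f|^2\le V$ in $\mathbb D$. The Poisson formula gives $V(b)=(1-b^2)\|f\|^2$.

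For $1<R<1/\rho$, the function $V\circ h$ is harmonic on $|z|\le R$. Its Poisson formula at $z=1$ gives
$$\sum_t|c_t|^2R^{2t}\le\frac1{2\pi b^2}\int_0^{2\pi}\frac{V(h(Re^{i\omega}))}{|1-Re^{i\omega}|^2}\,d\omega=\frac{V(b)}{b^2(R^2-1)}.$$
Let $R\to1/\rho$ and use (8). We obtain
$$\lambda_1^G\le\Lambda,\qquad\|r_t\|^2\le\Lambda\rho^{2t},\qquad\text{where }\ \Lambda=\frac{b^{-2}-1}{\rho^{-2}-1}\le\frac{\varepsilon\tau}{(1-\varepsilon)^2}.$$

Next we use the identities
$$1-|h|^2=\frac{4\operatorname{Re}\Psi}{|1+\Psi|^2},\qquad b-h=\frac{2(\Psi-\varepsilon)}{(1+\varepsilon)(1+\Psi)}.$$
They give
$$\sum_t\|r_t\|^2=\sum_k\|uh^k\|^2=\frac1{2\pi}\int_0^{2\pi}\frac{|u|^2}{1-|h|^2}\,d\omega=\frac J{(1-\varepsilon)^2}.$$
The terms with $t\ge T$ contribute at most $\Lambda\rho^{2T}/(1-\rho^2)\le\Lambda\tau e^{-4T/\tau}\le\Lambda$. Centering removes $T\|\bar r\|^2$, which is at most $\Lambda$ because $T\bar r\bar r^\top\preceq G(T)$. Therefore
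$$T\operatorname{tr}P\ge\frac J{(1-\varepsilon)^2}-2\Lambda,\qquad T\lambda_1^P\le\Lambda.$$
Dividing proves the lemma. ∎

**Proof of Theorem 2.** Let
$$f=\frac{\Psi-\varepsilon}{(1-z)(\Psi+\varepsilon)}=\frac{b-h}{(1-z)(1-bh)}.$$
We have $\operatorname{Re}\Psi/|\Psi+\varepsilon|^2\le\operatorname{Re}\,(\Psi+\varepsilon)^{-1}$. The right side has mean $1/(1+\varepsilon)<1$ on the unit circle. Cauchy–Schwarz and (F5) therefore give
$$\sqrt J\ge\frac1{2\pi}\int_0^{2\pi}|f(e^{i\omega})|\,d\omega\ge\frac1\pi\int_0^b|f(x)|\,dx.$$
By Schwarz's lemma, $h(x)\le x$ on $[0,b]$. So on this interval,
$$f(x)\ge\frac{b-x}{(1-x)(1-bx)}=\frac{1+b}{1-bx}-\frac1{1-x}.$$
Integrating,
$$\pi\sqrt J\ge\frac{1+b}b\ln\frac1{1-b^2}+\ln(1-b)\ge\ln\frac1{(1-b)(1+b)^2}\ge\ln\frac{\sqrt\kappa}8.$$
Lemma 4 now gives (a). Part (b) is Theorem 3(b) with $m=\lceil\ln\kappa\rceil$ and $\tau=4\sqrt\kappa$. ∎

**Proof of Theorem 3(a).** Put
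$$R=\frac1{16}\Big(\frac\kappa\tau\Big)^{1/(2m)},\qquad\delta=\frac{8m}R.$$
If $\delta>1/6$, both claims follow for small $c_0$ from Theorem 1(a), $D\ge1$ and $\tau\ge\sqrt\kappa$. So assume $\delta\le1/6$.

*Step 1: a long interval free of zeros and poles.* Regard $\Phi=\Psi^2$ as a function of $s$. It is a constant times a product of factors $(s+\alpha)^{\pm1}$, with at most $m+1$ factors of each sign. Each has $\operatorname{Re}\alpha\ge0$.

For $x>0$, let $N(x)$ be the number of zeros of modulus below $x$, minus the number of such poles. Let $\psi(x)=x\Phi'(x)/\Phi(x)$. Each factor contributes $\pm\operatorname{Re}\frac x{x+\alpha}$ to $\psi$, and this real part lies in $[0,1]$. For $\alpha\ne0$,
$$\int_0^\infty\Big|\operatorname{Re}\frac x{x+\alpha}-\mathbf 1_{x>|\alpha|}\Big|\frac{dx}x=2\ln\frac{\big||\alpha|+\alpha\big|}{|\alpha|}\le\ln4.$$
For $\alpha=0$ the integral is zero. Hence $\int_0^\infty|\psi-N|\,dx/x\le4m\ln4$.

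By (5), $\psi\le2$. Checking the cases $N\le1$, $N=2$ and $N\ge3$ gives
$$\psi\le1+\mathbf 1_{N=2}+|\psi-N|.$$
Since $\int_{1/\tau}^1\psi\,dx/x=\ln\kappa$, the set $\{N=2\}\cap(1/\tau,1)$ has logarithmic length at least
$$\ln(\kappa/\tau)-4m\ln4=2m\ln R.$$
On this set the number of zeros below $x$ takes one of the $m$ values $2,\dots,m+1$, and it determines the number of poles. Both counts are monotone. So the set is a union of at most $m$ intervals on which both counts are constant. One of them contains an interval
$$(x_0/R,\ x_0R)\subset(1/\tau,1).$$
On this interval $N=2$, and it contains no $|\alpha|$.

*Step 2: the symbol is nearly linear there.* Let $\operatorname{Re}s>0$ and $x_0/2\le|s|\le2x_0$. Each factor $s+\alpha$ equals $s(1+\xi)$ or $\alpha(1+\xi)$ with $|\xi|\le2/R$. Since $|\log(1+\xi)|\le4/R$, we get
$$\Psi=c'\,s\,e^{\chi(s)},\qquad|\chi|\le\frac{4(m+1)}R\le\delta.$$
Here $\chi$ is real for real $s$, so $c'>0$. By (5), $\Psi\ge x_0$ at $s=x_0$. Thus $|\Psi|\ge e^{-2\delta}|s|\ge|s|/2$.

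As $z=e^{i\omega}$ runs over $0\le\omega\le\pi/2$, the modulus $|s|$ increases from $1/\tau$ to $1$, and
$$\operatorname{Re}s=\frac{1+|s|^2}{\tau+1/\tau}\le\frac2\tau,\qquad\Big|\frac{ds}{d\omega}\Big|\le1,\qquad|1-z|\le2|1-\rho z|\le4|s|.$$
Let $I$ be the subarc on which $x_0/2\le|s|\le2x_0$. On $I$ we have $\operatorname{Re}s/|s|\le4/R$. Hence
$$\frac\pi2-|\arg\Psi|\le\frac{2\pi}R+\delta\le2\delta.\tag{12}$$

*Step 3: the decay rate.* Along $I$, the quantity $\ln|\Psi|$ covers an interval of length at least $\ln4-2\delta>1$. Work in the strip coordinate $\log\Psi$. By (12), on each vertical line over this interval, any function admissible in (F1) falls from $1$ to $0$ within distance $2\delta$. By Cauchy–Schwarz, its energy is at least $1/(2\delta)$. Thus $\gamma=2M(F)\le8\pi\delta$, which is the first claim.

*Step 4: the dimension.* On $I$, inequality (12) gives $|\Psi-\varepsilon|\ge|\operatorname{Im}\Psi|\ge|\Psi|/2$ and $\operatorname{Re}\Psi\le2\delta|\Psi|$. The integrand of $J$ is therefore at least $1/(256\,\delta|s|)$ on $I$. So
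$$J\ge\frac{\ln4}{512\pi\delta}.$$
Lemma 4 and (3) give $D\ge\sqrt\kappa\,J/(4\tau)$, which proves the second claim. ∎

**Proof of Theorem 3(b).** Put
$$q=1-\rho z,\qquad q_1=\frac2{\tau+1},\qquad S=\kappa q_1,\qquad x_j=S^{-j/m}\ \ (0\le j\le m),\qquad g=2^{1/m}.$$
Then $1<S\le2\kappa/\tau$ and $q_1\le x_m/4$. Define
$$\Pi(q)=\prod_{j=1}^{m-1}\frac{q+gx_j}{q+x_j},\qquad\Phi(q)=q\,\frac{q+\beta}{1+\beta}\,\frac{\Pi(q)}{\Pi(1)}.$$
This has degree at most $m+1$ and equals $1$ at $z=0$.

We choose $\beta$ so that $\Phi=1/\kappa$ at $z=1$, where $q=q_1$. On $(0,\infty)$ the function $\Pi$ is nonincreasing with values in $[1,2]$. So $v=x_m\Pi(1)/\Pi(q_1)$ lies in $[x_m/2,x_m]$. The required value is
$$\beta=\frac{v-q_1}{1-v}\ge\frac{x_m}4.$$

*The argument of $\Phi$.* Let $|q-1|<1$. By symmetry, assume $\phi=\arg q\in[0,\pi/2)$. Then
$$\arg\Phi=\phi+\arg(q+\beta)-\sum_{j=1}^{m-1}\vartheta_j,\qquad\vartheta_j=\int_{x_j}^{gx_j}\frac{\operatorname{Im}q}{|q+x|^2}\,dx.$$
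Write $d_j=\min\{|q|/x_j,\ x_j/|q|\}$. In the integral, $2|q|x\le|q+x|^2\le9\max\{|q|,x_j\}^2$. Hence
$$\frac{\ln2}{9m}\,d_j\sin\phi\le\vartheta_j\le\frac{\ln2}{2m}.$$

Put $\Delta=\pi-|\arg\Phi|$. If $\arg\Phi<0$ or $\phi\le\pi/4$, then $\Delta\ge\pi/2$. Otherwise, use $\pi/2-t\ge\cos t$ on $[0,\pi/2]$, and $\cos\phi>|q|/2$, to get
$$\Delta\ge\frac{|q|}2+\frac\beta{|q|+\beta}+\sum_{j=1}^{m-1}\vartheta_j.$$
So for an absolute constant $c_1>0$,
$$\Delta\ge c_1\ \text{ if }|q|\le x_m,\qquad\qquad\Delta\ge\frac{c_1d_j}m\ \text{ for every }0\le j\le m.\tag{13}$$
In particular $\Phi$ omits $(-\infty,0]$. By Lemma 1, $\Psi=\sqrt\Phi$ is the symbol of an optimizer with $m$ buffers and time scale $\tau$.

*The hyperbolic length.* We have
$$\Big|\frac{\Phi'}\Phi\Big|\le\frac2{|q|}+\frac{m(g-1)}{2|q|}\le\frac3{|q|},\qquad\frac{\operatorname{Re}\Psi}{|\Psi|}=\sin\frac\Delta2\ge\frac\Delta\pi.$$
Therefore
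$$\mathcal L\le\frac{3\pi}2\oint_{|q-1|=\rho}\frac{|dq|}{|q|\,\Delta}.$$
On this circle $q_1\le|q|\le2$, and each dyadic range of $|q|$ contributes $O(1)$ to $\int|dq|/|q|$. By (13), the part with $|q|\le x_m$ contributes $O(\ln\tau)$ to $\mathcal L$.

On the rest of the circle, use (13) with the $x_j$ nearest to $|q|$ on a logarithmic scale. For this $j$ we have $1/d_j\le2S^{1/(2m)}$. For each of the $m+1$ values of $j$, the dyadic contributions form geometric series with total $O(mS^{1/(2m)})$. Hence
$$\mathcal L=O\big(\ln\kappa+m^2S^{1/(2m)}\big),$$
and Lemma 2 completes the proof. ∎

**Proof of Lemma 5.** The generating function of the $e_k$ in (7) gives $e_k(0)=b^{-k}$. Define
$$p_t=\frac{\sum_{k\le t}b^{-k}e_k}{\sum_{k\le t}b^{-2k}}.$$
These are the kernel polynomials of $\nu_*$ at $0$, normalized by $p_t(0)=1$. They are orthogonal for $\lambda\,d\nu_*$, and their three-term recurrence is a heavy-ball iteration with time-dependent coefficients. Since $|e_k|\le2k+1$ on $E$, we have $\max_E|p_t|\le(t+1)^2b^t$. So the time scale is $\sqrt\kappa$.

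By orthonormality and the inequality of arithmetic and geometric means,
$$\|r_t\|^2=\Big(\sum_{k\le t}b^{-2k}\Big)^{-1}\le\frac{b^t}{t+1}.$$
Thus $T\operatorname{tr}P\le b^{-1}\ln\frac1{1-b}=O(\ln\kappa)$. On the other hand, $T\lambda_1^P\ge\frac12\|r_0-r_1\|^2\ge\frac12(1-2^{-1/2})^2$. ∎

**The entries of Table I.** The three symbols below can be checked in (4).

*Gradient descent* has $\Psi=(1-\rho z)^{1/2}$ with $\rho=1-1/\kappa$. This is the construction in Theorem 1 with $\ell=1$ and $\theta=1/2$. So (11) and Theorem 1(a) give $\gamma\sim\pi^2/\ln\kappa$. Since $|\arg\Psi|\le\pi/4$, we have $\mathcal L\le\int_0^{2\pi}|1-\rho e^{i\omega}|^{-1}d\omega=O(\ln\kappa)$.

*The heavy ball* has $h=bz$ and $u=1$. Thus $\gamma=2\ln(1/b)$ and $\mathcal L=4\pi b/(1-b^2)$. The trace identity in the proof of Lemma 4 gives $J=(1-\varepsilon)^2/(1-b^2)$. Lemmas 2 and 4 give $D=\Theta(\sqrt\kappa)$.

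*Nesterov's method* has $\Psi=1-\rho z$ with $\rho=1-\varepsilon$. Here $F$ is a hyperbolic disk of diameter $\ln\tau$, so $\gamma=2\ln\frac{\sqrt\tau+1}{\sqrt\tau-1}$. Also $\mathcal L=2\pi\rho/\sqrt{1-\rho^2}\le2\pi\kappa^{1/4}$. Lemma 2 and Theorem 3(a) give $D=\Theta(\kappa^{1/4})$.

The last two rows follow from Theorems 1–3 with $\tau=4\sqrt\kappa$.
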